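# Embedding Rigidity: Sharp New-Client Guarantees for Bias-Conditioned Diffusion Models of Log-Linear Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated diffusion model can be personalized by freezing a shared backbone and fitting a small client embedding. This works only if the backbone has a good embedding for a client it has never seen. We determine when pre-training guarantees this in the following model. Clients mix $k$ unknown, linearly independent distributions, with weights $\mathrm{softmax}(A\gamma+b)$ for a hidden $\gamma\in\mathbb R^r$. An $r$-dimensional embedding shifts the logits of one norm-bounded softmax layer, whose width and input features are arbitrary.

Transfer holds for all norm bounds if and only if the span of $\mathbf 1$ and the columns of $A$ contains no nonconstant integer vector. This is true for almost every $A$ when $r\le k-2$, and never when $r=k-1$. Under this condition, any such backbone with small score error $\varepsilon$ on a large enough number $m$ of well-spread clients serves every client in a prescribed bounded region with error
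$$\varepsilon^{1-O(1/\log\log(1/\varepsilon))}+\exp\big(-\Omega(m^{1/r}\log m)\big).$$
The region may extend far beyond the training population. Both terms are optimal up to the constants in the exponents, and one extra embedding coordinate destroys the guarantee. The constants are not explicit, but they do not depend on the data dimension or the width. For such $A$ with distinct rows, we also show that the components are identifiable without anchor assumptions.

## 1 Introduction

Large diffusion models are costly to adapt, and a client in federated learning (FL) usually has little data. The SPIRE framework of Ozkara, Zhou and Diggavi [13] therefore trains one backbone jointly with a small embedding per client. A client that arrives later fits only its own embedding. SPIRE's largest gains are for these new clients, after pre-training on at most thirty others.

The theory in [13] treats two Gaussian components, with a network that has exactly the form of the true score. A flexible backbone, however, is constrained only at the finitely many embeddings used in training, and it chooses those embeddings itself. Why should any other embedding produce the distribution that a new client needs?

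**The main idea.** When an embedding acts as a softmax bias, the mixing weights expressed by the network are ratios of entire functions of the embedding. A nonlinear distortion of the client parameter must then come from complex zeros of these functions. The multiplicities at a zero form an integer vector, and this vector has to lie in the space of client logits. A generic proper subspace containing $\mathbf 1$ has no nonconstant integer vector. So the network is forced to encode clients affinely, and an invertible affine encoding reaches every client.

For the model of Sections 2 and 3, we prove the following.

- **Transfer.** If the integer condition holds and the embedding has dimension $r$, a small pre-training error on well-spread clients gives nearly the same error for all clients in a bounded region. It suffices to have $O((\log(1/\varepsilon)/\log\log(1/\varepsilon))^r)$ training clients (Theorem 1). For Gaussian components with identity covariance, this yields a few-shot bound free of the data dimension (Corollary 1).
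- **Sharpness.** The integer condition, the embedding dimension and both error terms are necessary (Theorem 2).
- **Identifiability.** Under the integer condition, any positive-measure set of client distributions determines the client parameters up to an affine map. If the rows of $A$ are distinct, it also determines the $k$ components (Theorem 3).

**Personalized FL and transfer.** Guarantees for new tasks usually take one of two forms. The first averages over tasks drawn from the training population [2]. The second uses *task diversity*, an inequality that bounds the error on a new task by the average training error [17]. For linear heads, diversity follows from a rank condition [5, 7]. For nonlinear heads it can require exponentially many tasks [20].

Cheng et al. [4] develop both forms for diffusion models with a shared condition encoder. They either assume diversity or obtain an average-case bound with a term of order (class complexity)$/m$. Wu and Huang [19] analyze a shared backbone with client embeddings under a similar inequality for participating clients, which they verify for a structured network class. Their general sufficient condition has an additive slack governed by the score differences between clients. We prove an inequality of this kind for worst-case unseen clients, uniformly in the width, and find its optimal form.

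**Mixtures and identifiable embeddings.** Shared components with personal weights are a standard model of heterogeneity [12], and Gaussian mixtures are a standard test case for the DDPM loss [16]. Variation in the weights alone identifies nonparametric components only partially [9]. Full identification typically uses anchors [1] or sufficiently scattered factors [10]. Embeddings are known to be linearly identifiable when an exponential family is seen through an injective decoder with known noise [11], or when the softmax is the observed output layer [15]. In our setting the softmax is hidden behind unknown, overlapping components.

**Analytic tools.** Identifying a network from its complex singularities goes back to Fefferman [8], who observes the inputs. Here the correspondence between embeddings and client parameters is itself unknown. We also use polynomial extrapolation of analytic functions, as in [6], and a version of Yomdin's discrete Remez inequality [21]. Related polynomial inequalities were applied to transfer learning in [22].

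## 2 Problem setup: clients with log-linear mixing weights

We write $|\cdot|$ for the maximum norm on $\mathbb C^r$ and $\|\cdot\|$ for Euclidean and operator norms. Let $Q_R=[-R,R]^r$ and $\mathbb D(e,\rho)=\{z\in\mathbb C^r:|z-e|\le\rho\}$. The coordinates of $e$ are $e^{(1)},\dots,e^{(r)}$.

### 2.1 Heterogeneity model and background

Let $P_1,\dots,P_k$ be linearly independent probability measures on $\mathbb R^d$ with finite second moments. A client with parameter $\gamma\in\mathbb R^r$, $r\ge1$, has distribution
$$q_\gamma=\sum_{i=1}^k w_i(\gamma)P_i,\qquad w(\gamma)=\mathrm{softmax}(A\gamma+b).\tag{1}$$
We assume that $[\mathbf 1\ A]$ has rank $r+1$, and call its column span $L\subseteq\mathbb R^k$ the *logit space*. The learner knows none of $P_i$, $A$, $b$, $\gamma$.

**Example 1.** The model analyzed in [13] has $k=2$, $r=1$ and components $\mathcal N(\pm\mu,I)$.

**Example 2.** The $P_i$ may be overlapping classes of images, and $\gamma$ a few traits that set how often a user photographs each class.

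**Diffusion loss.** Let $X_t=\exp(-t)X_0+\beta_tZ$, where $\beta_t^2=1-\exp(-2t)$ and $Z\sim\mathcal N(0,I)$. Let $p_{i,t}$ be the density of $X_t$ when $X_0\sim P_i$. For $\omega=(x,t)$, put $s_i(\omega)=\nabla\log p_{i,t}(x)$ and $\pi_i(\omega)=p_{i,t}(x)/\sum_lp_{l,t}(x)$. The mixture with weights $w$ has score
$$s^\star_w=\frac{\sum_iw_i\pi_is_i}{w\cdot\pi}.\tag{2}$$
Fix any probability measure $\lambda$ on an interval $[\tau,\tau']\subset(0,\infty)$. A single noise level is allowed. The excess DDPM loss of a field $s$ on client $\gamma$ is
$$\mathcal L(s,\gamma)=\iint\|s-s^\star_{w(\gamma)}\|^2\sum_iw_i(\gamma)p_{i,t}(x)\,dx\,\lambda(dt).$$

**Units.** Fix a skip field $s_0(\omega)$ and an envelope $V(\omega)>0$ such that $\|s_i-s_0\|\le V$ for all $i$ and
$$\bar V^2:=\iint V^2\sum_ip_{i,t}\,dx\,\lambda(dt)<\infty.$$
One can always take $s_0=0$ and $V$ a multiple of $1+\|x\|$ [14, Proposition 2]. For $P_i=\mathcal N(\mu_i,I)$ we take $s_0=-x$ and $V=\max_i\|\mu_i\|$. The *error* of $s$ is
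$$\mathcal E(s,\gamma)=\mathcal L(s,\gamma)^{1/2}/\bar V.$$
Let $\mathbb E_\omega$ denote expectation under the probability measure $\bar V^{-2}V^2\sum_ip_{i,t}\,dx\,\lambda(dt)$.

**Margin.** We measure linear independence by
$$\sigma=\min_{w,y}\ \mathbb E_\omega\Big\|V^{-1}\sum_{i,l}y_iw_l\pi_i\pi_l(s_i-s_l)\Big\|^2,\tag{3}$$
where $w$ ranges over probability vectors and $y$ over unit vectors orthogonal to $\mathbf 1$. The double sum equals $(w\cdot\pi)\sum_iy_i\pi_i(s_i-s_w^\star)$, a positive multiple of the gradient of $\sum_iy_ip_{i,t}/\sum_iw_ip_{i,t}$. Gaussian convolution is injective, so this ratio is never constant in $x$. Hence $\sigma>0$ by compactness.

## 3 Bias conditioning: the backbone and the two training stages

**Form of the backbone.** For $B\ge1$, let $\mathcal S_B$ consist of all networks
$$s(\omega,e)=s_0(\omega)+\frac{\sum_{a=1}^K\exp(\ell_a(\omega)+\langle u_a,e\rangle)\,v_a(\omega)}{\sum_{a=1}^K\exp(\ell_a(\omega)+\langle u_a,e\rangle)},\qquad e\in\mathbb R^r,\tag{4}$$
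with $\|u_a\|_1\le B$ and $\|v_a\|\le BV$. The width $K$ is arbitrary. The features $\ell_a,v_a$ are arbitrary measurable functions, for instance deep networks, and $s$ need not be a gradient field.

By (2), the class contains the true model for large $B$. A sum of softmax heads is a single softmax over the product of their index sets, and a tanh unit is a two-way softmax. So (4) includes the architecture of [13, Lemma 1] and its many-unit versions, with $B$ bounding the summed norms.

### 3.1 Pre-training and new clients

The training clients have parameters $\gamma_1,\dots,\gamma_m\in Q_1$. We call them *$\theta$-spread* if at least $\theta m$ of them are pairwise $\theta m^{-1/r}$-separated.

This holds with probability at least $1-\exp(-m/8)$ for independent draws from any bounded density $f$ on $Q_1$, however small its support. Indeed, choose $\theta\le1/2$ with $(2\theta)^r\sup f\le1/4$. Each draw is too close to an earlier one with conditional probability at most $1/4$, and Azuma's inequality applies.

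Pre-training returns $s\in\mathcal S_B$ and embeddings $e_1,\dots,e_m\in Q_1$, by any method. The *pre-training error* is at most $\varepsilon$ if
$$\frac1m\sum_{j=1}^m\mathcal E(s(\cdot,e_j),\gamma_j)^2\le\varepsilon^2.$$
A new client tunes only its embedding, so the relevant measure of the backbone is
$$\mathrm{New}_R(s)=\sup_{\gamma\in Q_R}\ \inf_{e}\ \mathcal E(s(\cdot,e),\gamma).$$

## 4 Theoretical analysis: rigidity of the learned embedding

### 4.1 Overview

**Definition.** The matrix $A$ is *non-resonant* if $L\cap\mathbb Z^k=\mathbb Z\mathbf 1$.

If $r\le k-2$, almost every $A$ is non-resonant, because for each nonconstant integer vector $\mathbf n$ the condition $\operatorname{rank}[\mathbf 1\ \mathbf n\ A]\le r+1$ defines a proper algebraic set. If $r=k-1$, then $L=\mathbb R^k$ and $A$ is resonant.

Let $\Pi$ be the orthogonal projection onto $L^\perp$, extended linearly to $\mathbb C^k$.

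**Lemma 1 (rigidity).** *Let $A$ be non-resonant. Let $F:\mathbb C^r\to\mathbb C^k$ be entire of exponential type, with $F_i(e_0)\ne0$ for all $i$ at some $e_0\in\mathbb R^r$. Suppose that $\Pi\log F$ is constant on a real neighborhood of $e_0$, the logarithm being taken coordinatewise. Then every $\log(F_i/F_k)$ is affine near $e_0$.*

*Proof.* By analyticity, $\Pi\log F$ is constant on a complex neighborhood of $e_0$. Fix $\xi\in\mathbb C^r$ and put $f_i(\zeta)=F_i(e_0+\zeta\xi)$. The meromorphic vector $\Pi(f_i'/f_i)_i$ vanishes near $0$, hence on all of $\mathbb C$.

The residue of $(f_i'/f_i)_i$ at any point is the vector of vanishing orders of the $f_i$ there. This vector therefore lies in $L\cap\mathbb Z^k=\mathbb Z\mathbf 1$. So all $f_i$ have the same zeros with the same multiplicities.

By Hadamard's factorization theorem for order at most one, $f_i/f_k$ is the exponential of an affine function. Thus $\log(F_i/F_k)$ is affine on every line through $e_0$, and its Taylor terms of degree at least two vanish. ∎

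**Conventions.** Positive constants $C,c$ may change from line to line. They depend only on $A,b,B,R,\theta$ and a lower bound for $\sigma$. An entire, possibly vector-valued, function is *tame* if $\|f(z)\|\le C\exp(C|z|)$. Derivatives of tame functions are tame, as are sums and products of boundedly many of them.

In the proofs of Lemma 2 and Theorems 1 and 2, we replace each score field $s$ by $(s-s_0)/V$, so that $\|s_i\|\le1$. Put $\|f\|_2^2=\mathbb E_\omega\|f\|^2$. Then $\mathcal E(s,\gamma)\asymp\|s-s^\star_{w(\gamma)}\|_2$ for bounded $\gamma$. The identity $(w\cdot\pi)(s^\star_w-s^\star_{w'})=\sum_i(w_i-w_i')\pi_i(s_i-s^\star_{w'})$ gives
$$\sqrt\sigma\,\|w-w'\|\le\|s^\star_w-s^\star_{w'}\|_2\le\frac{2\|w-w'\|}{\min_iw_i}.\tag{5}$$

Shift the logits in (4) so that $\sum_a\exp\ell_a=1$, and let $D_\omega(e)$ be the denominator. Then $D_\omega$ and $D_\omega s(\omega,\cdot)$ are tame, uniformly in $\omega$, $K$ and $d$. Moreover,
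$$\operatorname{Re}D_\omega(z)\ge\tfrac12\exp(-B|z|)\quad\text{whenever }|\operatorname{Im}z|\le1/B.\tag{6}$$

**Reading mixing weights from a network.** The units of (4) need not correspond to the true components, so we extract weights from the network's outputs. Given $J$ probe points $\omega$, let $\mathbb E_J$ be the average over them and $\|\cdot\|_J$ the associated $L^2$ norm. Define a $k\times k$ matrix by
$$\Gamma[s]_{il}=1+\mathbb E_J\big[\pi_i\pi_l\,(s_i-s)^\top(s_l-s)\big],$$
with no complex conjugation. For a real field $s$ and a probability vector $w$,
$$w^\top\Gamma[s]w-1=\|(w\cdot\pi)(s-s_w^\star)\|_J^2.\tag{7}$$

Write $\Gamma(e)=\Gamma[s(\cdot,e)]$, and let $D$ be the product of $D_\omega$ over the probes. Set
$$\hat w=\Gamma^{-1}\mathbf 1,\qquad F=\operatorname{adj}(D^2\Gamma)\mathbf 1.$$
For $J\le C$, the functions $D$, $D^2\Gamma$ and $F$ are tame. Wherever $\hat w$ is defined, $F=D^{2k-2}\det(\Gamma)\,\hat w$. Wherever also $\operatorname{Re}\hat w_i>0$ for all $i$, use the principal logarithm to define $h$ and $\Phi$ by
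$$\log\hat w-b=\alpha\mathbf 1+Ah+\Phi,\qquad\Phi=\Pi(\log\hat w-b),\tag{8}$$
where $\alpha$ is a scalar. Thus $h(e)$ is the client parameter expressed by $e$, and $\Phi(e)$ is the departure from model (1).

**Lemma 2 (readout).** *If the pre-training error is at most $\varepsilon$, there are $J\le C$ probes with the following properties.*

*(i) $\frac1m\sum_j\|s(\cdot,e_j)-s^\star_{w(\gamma_j)}\|_J^2\le C\varepsilon^2$.*

*(ii) For every $\bar R\ge1$ there are constants $c_1,\rho_0\in(0,1)$ and $C$, depending also on $\bar R$, such that the following holds. Let $e,\gamma\in Q_{\bar R}$ and $\eta:=\|s(\cdot,e)-s^\star_{w(\gamma)}\|_J\le c_1$. Then $h$ and $\Phi$ are holomorphic on $\mathbb D(e,2\rho_0)$, where $|h|,\|\Phi\|,1/|F_i|\le C$. At $e$ they are real, $F_i(e)>0$, and*
$$|h(e)-\gamma|+\|\Phi(e)\|\le C\eta.$$

**From finitely many embeddings to all of them.** Suppose $f$ is holomorphic on $\mathbb D(e_0,\rho')$, and let $g$ be its Taylor polynomial of degree $N$ at $e_0$. For $\rho\le\rho'/2$, Cauchy's estimate on lines through $e_0$ gives
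$$\sup_{\mathbb D(e_0,\rho)}\|f-g\|\le(\rho/\rho')^N\sup_{\mathbb D(e_0,\rho')}\|f\|.\tag{9}$$

**Lemma 3 (interpolation).** *Let $0<\delta\le1$. Let $\nu$ be a finite measure on $Q_1$ with mass at least $\kappa>0$ and with $\nu(e+Q_\delta)\le\delta^r/\kappa$ for all $e$. There are $C_0\ge1$ and $c_0>0$, depending only on $r$ and $\kappa$, such that every vector-valued polynomial $g$ of degree at most $N$, $1\le N\le c_0/\delta$, satisfies*
$$\sup_{\mathbb D(0,1)}\|g\|\le C_0^N\|g\|_{L^2(\nu)}.\tag{10}$$
*Let $f$ be tame, $e_0\in Q_1$ and $0<\rho<\rho'$. With $C$ depending also on $\rho,\rho',\kappa$,*
$$\sup_{\mathbb D(e_0,\rho')}\|f\|\le C^N\Big(\sup_{\mathbb D(e_0,\rho)}\|f\|+N^{-N}\Big)\quad\text{for all }N\ge1.\tag{11}$$
*If $\nu$ also has mass at most one, then*
$$\sup_{\mathbb D(0,\rho')}\|f\|\le C^N\big(\|f\|_{L^2(\nu)}+N^{-N}\big)\quad\text{for }1\le N\le c_0/\delta.\tag{12}$$

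Lemmas 2 and 3 are proved in Appendix A.

### 4.2 Theoretical results

**Theorem 1 (transfer).** *Let $A$ be non-resonant, and fix $b$, $B,R\ge1$ and $\theta>0$. There are positive constants $C,c,\varepsilon_0,m_0$ and $R'\ge1$, depending only on these and on a lower bound for $\sigma$, with the following property.*

*Suppose that $m\ge m_0$ training clients are $\theta$-spread and that $s\in\mathcal S_B$ has pre-training error at most $\varepsilon\le\varepsilon_0$. Put*
$$\Delta=\varepsilon^{1-C/\log\log(1/\varepsilon)}+\exp(-c\,m^{1/r}\log m),$$
*where the first term is zero if $\varepsilon=0$. Then there is a continuous map $h:Q_{R'}\to\mathbb R^r$ such that:*

*(a) $\mathcal E(s(\cdot,e),h(e))\le\Delta$ for every $e\in Q_{R'}$.*

*(b) $h(Q_{R'})\supseteq Q_R$. In particular, $\mathrm{New}_R(s)\le\Delta$.*

*(c) $\frac1m\sum_j|h(e_j)-\gamma_j|^2\le\Delta^2$. Moreover, $h$ is uniformly within $o(1)$ of an invertible affine map as $\varepsilon\to0$ and $m\to\infty$.*

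*Parts (a) and (b) hold with the same constants for all matrices in a neighborhood of $A$.*

*Proof.* Take the probes of Lemma 2. In Steps 1 and 2 we use that lemma with $\bar R=1$. The constants in those steps are uniform over a neighborhood of $A$.

**Step 1: the learned embeddings are spread.** Call a client *good* if it belongs to the separated subfamily and $\|s(\cdot,e_j)-s^\star_{w(\gamma_j)}\|_J\le C\varepsilon$. For large $C$, Lemma 2(i) and Markov's inequality give at least $\theta m/2$ good clients. For small $\varepsilon_0$, Lemma 2(ii) applies to each of them, so
$$|h(e_j)-\gamma_j|+\|\Phi(e_j)\|\le C\varepsilon.\tag{13}$$
By Cauchy's estimate, $h$ is $C$-Lipschitz on $\mathbb D(e_j,\rho_0)$. Hence any two good clients satisfy
$$|\gamma_j-\gamma_{j'}|\le C(|e_j-e_{j'}|+\varepsilon).$$
When $|e_j-e_{j'}|>\rho_0$ this holds simply because $|\gamma_j-\gamma_{j'}|\le2$.

Let $\nu$ put mass $1/m$ at the embedding of each good client, and let $\delta=\max(\varepsilon,m^{-1/r})$. Good clients with embeddings in $e+Q_\delta$ have separated parameters in a set of diameter $C\delta$. There are at most $Cm\delta^r$ of them. Thus
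$$\theta/2\le\nu(Q_1)\le1,\qquad\nu(e+Q_\delta)\le C\delta^r\quad\text{for all }e.\tag{14}$$

**Step 2: $\Phi$ is small near one embedding.** For $0<\rho\le1$, cover $Q_1$ by at most $(3/\rho)^r$ cubes of side $\rho$. By pigeonhole, some good embedding $e_0$ has $\nu(e_0+Q_\rho)\ge c\rho^r$.

Restrict $\nu$ to $e_0+Q_\rho$, rescale this cube to $Q_1$, and multiply the measure by $\rho^{-r}$. For $\delta\le\rho$, the result satisfies the hypothesis of Lemma 3 at scale $\delta/\rho$, with $\kappa$ independent of $\rho$. The constant $C_0$ is then independent of $\rho$, so we may fix $\rho=\rho_0/(2C_0)$. Put
$$\Phi_{\rm in}=\sup_{\mathbb D(e_0,\rho)}\|\Phi\|,\qquad\Phi_{\rm out}=\sup_{\mathbb D(e_0,\rho_0)}\|\Phi\|.$$
Apply (10) to the Taylor polynomial of $\Phi$ of degree $N'\le c/\delta$. Using (9) and (13), we get
$$\Phi_{\rm in}\le C_2\big(C_0^{N'}\varepsilon+2^{-N'}\Phi_{\rm out}\big).\tag{15}$$

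For a bound in the other direction, note that $F$ is a scalar multiple of $\hat w$ and $\Pi\mathbf 1=0$. Hence $\partial_l\Phi=\Pi(\partial_lF_i/F_i)_i$. So although $\Phi$ need not be entire,
$$\Xi=\Big(\prod_iF_i\Big)\nabla\Phi$$
extends to a tame function. Cauchy's estimate gives $\|\Xi\|\le C\Phi_{\rm in}$ on $\mathbb D(e_0,\rho/2)$. Apply (11), divide by $\prod_iF_i$, and integrate from $e_0$. This yields
$$\Phi_{\rm out}\le C_3^N(\Phi_{\rm in}+N^{-N}).\tag{16}$$

We may assume $C_2,C_3\ge1$. Take $N'=N\lceil\log_2(2C_2C_3)\rceil$ and substitute (15) into (16). The coefficient of $\Phi_{\rm out}$ on the right is at most $1/2$, so
$$\Phi_{\rm out}\le C^N(\varepsilon+N^{-N})\qquad\text{for }1\le N\le c/\delta.\tag{17}$$

Let $N_\varepsilon$ be the least positive integer with $N_\varepsilon^{-N_\varepsilon}\le\varepsilon$, or $\infty$ if $\varepsilon=0$. For small $\varepsilon>0$ it is at most $2\log(1/\varepsilon)/\log\log(1/\varepsilon)$. From now on fix
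$$N=\min\big(N_\varepsilon,\lfloor cm^{1/r}\rfloor\big).$$
For small $c$ and $\varepsilon_0$ and large $m_0$, this $N$ is admissible in (12) and (17). We write $\Delta_N$ for any quantity of the form $C^N(\varepsilon+N^{-N})$.

If $N=N_\varepsilon$, then $\Delta_N\le2C^N\varepsilon$. Otherwise $\Delta_N\le2(C/N)^N$. In both cases $\Delta_N\le\Delta$ for suitable constants in $\Delta$. In particular, $\Phi_{\rm out}\to0$ as $\varepsilon\to0$ and $m\to\infty$.

**Step 3: the encoding is nearly affine.** We claim that there is a constant $\Lambda\ge1$ with the following property. Fix any $R'$ and $\eta>0$. If $\varepsilon$ and $1/m$ are small enough, and the true matrix is close enough to $A$, then some invertible real affine map $T$ satisfies
$$|Te|,\ |T^{-1}e|\le\Lambda(1+|e|)\ \text{ for all }e,\qquad\sup_{e\in Q_{R'}}\|s(\cdot,e)-s^\star_{w(Te)}\|_J\le\eta.\tag{18}$$

Consider any sequence of instances with $\varepsilon\to0$, $m\to\infty$ and matrices tending to $A$. It suffices to prove (18) along a subsequence, with $\Lambda$ independent of the sequence. The dimension, components and width may vary along the sequence, but $D$ and $D^2\Gamma$ take values in fixed spaces and are uniformly tame.

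By Montel's theorem, pass to a subsequence along which:

- $e_0$ converges to a point $e_\infty$;
- $D$, $D^2\Gamma$ and $F$ converge locally uniformly on $\mathbb C^r$;
- $h$ converges uniformly on $\mathbb D(e_\infty,\rho_0)$;
- the restriction of $\nu$ to $e_0+Q_\rho$ converges weakly to a measure $\nu_\infty$.

The limit of $F$ has exponential type, and its coordinates do not vanish near $e_\infty$. By Step 2, it satisfies the hypothesis of Lemma 1. By (8), $h$ is an affine function of the logarithms of the ratios $F_i/F_k$. So the limit of $h$ is an affine map $T$. It is real because $h$ is real at real points, and Cauchy's estimate bounds its coefficients by $C$.

Let $\varsigma$ be the least singular value of the linear part of $T$. At least $c\rho^rm$ good clients have embeddings in $e_0+Q_\rho$. By (13), their parameters lie within $C\varsigma+o(1)$ of a hyperplane. They are separated points of $Q_1$, so there are at most $(C\varsigma+o(1))m$ of them. Hence $\varsigma\ge c$, which gives $\Lambda$.

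By (6), $\Gamma$ converges locally uniformly on $\mathbb R^r$ to a real-analytic limit $\Gamma_\infty$. Consider the real-analytic function
$$G(e)=w(Te)^\top\Gamma_\infty(e)\,w(Te)-1.$$
Every $e$ in the support of $\nu_\infty$ is a limit of good embeddings whose parameters tend to $Te$. So $G(e)=0$ there, by (7). The measure $\nu_\infty$ is nonzero, and it is absolutely continuous by (14) because $\delta\to0$. Thus $G$ vanishes on a set of positive Lebesgue measure, and hence on all of $\mathbb R^r$. Applying (7) again shows that $\|s(\cdot,e)-s^\star_{w(Te)}\|_J\to0$ uniformly on compact sets. This proves the claim.

**Step 4: every client is reached.** Put $R'=\Lambda(R+2)$, so that $T^{-1}Q_{R+1}\subseteq Q_{R'}$. Apply Lemma 2(ii) with $\bar R=\Lambda(1+R')$, and take $\eta$ small in (18). Then $h$ is defined and continuous on all of $Q_{R'}$, where
$$c\le F_i\le C,\qquad|h-T|\le C\eta\le1.\tag{19}$$
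For $\gamma\in Q_R$, the map $y\mapsto\gamma+y-h(T^{-1}y)$ sends $Q_{R+1}$ into itself. By Brouwer's theorem it has a fixed point $y$, and then $h(T^{-1}y)=\gamma$. This proves the inclusion in (b). Since $\eta$ can be taken arbitrarily small, the affine approximation in (c) also follows.

**Step 5: the error on the whole cube.** By (11) and (17), $\|\Xi\|\le\Delta_N$ on $Q_{R'}$. Use (19) and integrate along segments from $e_0$ to get $\|\Phi\|\le\Delta_N$ on $Q_{R'}$. Therefore the probability vector
$$\tilde w=F/(\mathbf 1^\top F)=\mathrm{softmax}(Ah+b+\Phi)$$
is within $\Delta_N$ of $w(h)$ there.

It remains to pass from the probes to all $\omega$. The function
$$\Psi_\omega(e)=D_\omega(e)\sum_iF_i(e)\,\pi_i(\omega)\big(s_i(\omega)-s(\omega,e)\big)$$
is tame, uniformly in $\omega$. On $Q_{R'}$ it equals $D_\omega\,(F\cdot\pi)\,(s^\star_{\tilde w}-s)$, and the scalar factor lies in $[c,C]$.

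At a good embedding, $\|\tilde w(e_j)-w(\gamma_j)\|\le C\varepsilon$ by (13). Together with (5) and the pre-training bound, this gives
$$\mathbb E_\omega\|\Psi_\omega\|_{L^2(\nu)}^2\le C\varepsilon^2.$$
Apply (12) for each $\omega$, square, and take expectations. We obtain $\|s(\cdot,e)-s^\star_{\tilde w(e)}\|_2\le\Delta_N$ on $Q_{R'}$. By (5), also $\|s(\cdot,e)-s^\star_{w(h(e))}\|_2\le\Delta_N$. This proves (a) and completes (b).

Finally, $w$ is bi-Lipschitz on bounded sets. So (5) gives, for every client,
$$|h(e_j)-\gamma_j|\le\Delta_N+C\,\mathcal E(s(\cdot,e_j),\gamma_j).$$
Averaging the squares proves (c). ∎

**Remark 1.** Part (a) gives a precise form of the resistance to forgetting observed in [13]. Whichever embedding in $Q_{R'}$ fine-tuning selects, the network stays close to the score of a true client distribution.

The final assertion of the theorem shows that exact irrationality of $A$ is not needed. For $r\le k-2$ and fixed values of the other parameters, (a) and (b) hold on an open set of matrices of full measure.

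**Corollary 1 (few-shot personalization).** *In the setting of Theorem 1, let $P_i=\mathcal N(\mu_i,I)$. A new client $\gamma\in Q_R$ has $n\ge2$ fresh samples and draws independent $t\sim\lambda$ and $Z$ for each. Let $\hat e$ minimize the empirical mean of $\|s(X_t,t,e)+Z/\beta_t\|^2$ over a grid of mesh $1/n$ in $Q_{R'}$. With probability at least $1-\zeta$,*
$$\mathcal L(s(\cdot,\hat e),\gamma)\le C\Big(\Delta^2+\frac{\log(n/\zeta)}n\Big).$$
*Here $C$ depends also on $\max_i\|\mu_i\|$ and $\tau$, but not on $d$ or $K$.*

The proof is in Appendix A. The next theorem shows that Theorem 1 is sharp.

**Theorem 2 (sharpness).** *There is $B_0$, depending only on $A$, such that the following holds for all $B\ge B_0$, $m\ge2$ and $\gamma_1,\dots,\gamma_m\in Q_1$. The constants do not depend on $m$ or on the clients.*

*(a) If $A$ is resonant, some $s\in\mathcal S_B$ has zero pre-training error and $\mathrm{New}_3(s)\ge c$.*

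*If $r\le k-2$, then also:*

*(b) Some network of the form (4), with norm bound $B$ and embedding dimension $r+1$, has zero pre-training error and $\mathrm{New}_3(s)\ge c$.*

*(c) Some $s\in\mathcal S_B$ has zero pre-training error and $\mathrm{New}_1(s)\ge\exp(-Cm^{1/r}\log m)$.*

*(d) For each $\varepsilon$ in a sequence tending to zero, some $s\in\mathcal S_B$ has pre-training error at most $\varepsilon$ and $\mathrm{New}_3(s)\ge\varepsilon^{1-c/\log\log(1/\varepsilon)}$.*

*Proof.* Every example has the form $s(\cdot,e)=s^\star_{\tilde w(e)}$, where
$$\tilde w_i(e)\propto\sum_a\kappa_{ia}\exp\langle u_{ia},e\rangle,\qquad\kappa_{ia}\ge0.$$
This is a network (4) with one unit for each positive $\kappa_{ia}$. The unit has logit $\log(\kappa_{ia}\pi_i)$ and outputs the normalized score of component $i$. Bounded embeddings can be rescaled into $Q_1$ by enlarging $B_0$. By (5),
$$\mathcal E(s(\cdot,e),\gamma)\asymp\|\tilde w(e)-w(\gamma)\|\qquad\text{for }\gamma\in Q_3.$$

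(a) Resonance gives $\xi\ne0$ with $A\xi\in\mathbb Z^k+\mathbb R\mathbf 1$. After relabeling coordinates and changing the sign of $\xi$, assume $\xi^{(1)}>0$. Choose a nonnegative integer vector $\mathbf n$ with $A\xi\in\mathbf n+\mathbb R\mathbf 1$. Put
$$S(e)=1+\exp\big(-(e^{(1)}+2)/\xi^{(1)}\big),\qquad H(e)=e+\xi\log S(e).$$
Take $\tilde w=w\circ H$. Then $\tilde w_i(e)\propto\exp((Ae+b)_i)S(e)^{\mathbf n_i}$, which has the required form by the binomial theorem.

The map $H$ preserves each line in direction $\xi$, and its first coordinate is
$$-2+\xi^{(1)}\log\big(1+\exp((e^{(1)}+2)/\xi^{(1)})\big).$$
So $H$ is a homeomorphism onto the half-space $\{\gamma^{(1)}>-2\}$. Every client in $Q_1$ is fitted exactly by a bounded embedding. A client with $\gamma^{(1)}=-3$ has weights at positive distance from the range of $\tilde w$, because $w$ is a homeomorphism onto its image.

For the other parts, $L\ne\mathbb R^k$, so some standard basis vector $\iota$ is not in $L$. Put $w(e,y)=\mathrm{softmax}(Ae+b+y\iota)$. The pair $(e,y)$ is an affine function of $\log w(e,y)$. Hence
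$$\|w(e,y)-w(\gamma)\|\ge c\min(1,|e-\gamma|+|y|)\qquad\text{for }\gamma\in Q_3.\tag{20}$$

(b) Let $e'$ be the extra coordinate. Take $\tilde w=w(e,\log S)$ with
$$S=\frac{\cosh e^{(1)}+\cosh e'}{1+\cosh2}.$$
For $\gamma\in Q_1$, set $e=\gamma$ and choose $e'\in[0,2]$ with $S=1$. If $\gamma^{(1)}=3$ and $|e-\gamma|\le1/2$, then $\log S\ge c$ for every $e'$. Now apply (20).

For (c) and (d), take real coefficients $g_\alpha$, $\alpha\in\{0,\dots,N\}^r$, with $\sum_\alpha|g_\alpha|=1$. Put
$$g(e)=\sum_\alpha g_\alpha\exp(\langle\alpha,e\rangle/N),\qquad S(e)=\sum_\alpha|g_\alpha|\exp(\langle\alpha,e\rangle/N).$$
Let $y=\log(S+g/2)-\log S$ and $\tilde w(e)=w(e,y(e))$. Both $S$ and $S+g/2$ have nonnegative coefficients, so $\tilde w$ has the required form, with a norm bound independent of $N$.

The function $y$ is $2r$-Lipschitz on $\mathbb R^r$, and $|y|\asymp|g|$ on $Q_3$. With $e_j=\gamma_j$, the pre-training error is at most $C\max_j|g(\gamma_j)|$. By (20) and the Lipschitz bound,
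$$\inf_e\mathcal E(s(\cdot,e),\gamma)\ge c|g(\gamma)|\qquad\text{for }\gamma\in Q_3.$$

(c) Take $N=\lceil m^{1/r}\rceil$. Since $(N+1)^r>m$, we can choose $g$ to vanish at every $\gamma_j$. View $g$ as a polynomial in the variables $\exp(e^{(l)}/N)$. As $e$ ranges over $Q_1$, these variables cover $[1,1+1/N]^r$.

Apply Bernstein's inequality (Appendix A) in each variable. It bounds the polynomial on the unit polydisc by $(CN)^{rN}\sup_{Q_1}|g|$. Its supremum there is at least $\max_\alpha|g_\alpha|\ge(N+1)^{-r}$. Hence $\sup_{Q_1}|g|\ge\exp(-Cm^{1/r}\log m)$.

(d) Take $g(e)=2^{-N}(\exp(e^{(1)}/N)-1)^N$. Its maximum modulus $M_N$ on $Q_1$ is attained at $e^{(1)}=1$ and lies between $(2N)^{-N}$ and $N^{-N}$. At $e^{(1)}=3$, its value is at least $3^NM_N$. Set $\varepsilon=CM_N$. Then $\mathrm{New}_3(s)\ge c3^N\varepsilon$, and $N\sim\log(1/\varepsilon)/\log\log(1/\varepsilon)$. ∎

**Remark 2.** An embedding of dimension below $r$ cannot reach small pre-training error on many spread clients. After padding with zeros, its embeddings would lie in a hyperplane, contradicting (14). So $r$ is both the smallest dimension that fits and the largest for which fitting guarantees transfer.

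Example 1 is resonant. A backbone wider than the single unit analyzed in [13] can therefore fit all training clients in that model and still miss a new one.

The restriction on how the embedding enters also matters. The network $s^\star_{w(2\tanh e)}$ has one more nonlinearity. It fits all of $Q_1$ and misses every client outside $Q_2$.

The last result concerns the distributions themselves and needs no norm bound.

**Theorem 3 (identifiability).** *Let $A$ be non-resonant. Let $q'_e=\sum_{a=1}^{k'}\mathrm{softmax}(A'e+b')_aP'_a$, $e\in\mathbb R^r$, where $k',A',b'$ and the probability measures $P'_a$ are arbitrary. Suppose that $q_\gamma\in\{q'_e:e\in\mathbb R^r\}$ for all $\gamma$ in a set of positive Lebesgue measure. Then there is an invertible affine map $T$ with $q'_e=q_{Te}$ for all $e$. If the rows of $A$ are distinct and $k'\le k$, then $k'=k$ and the $P'_a$ are a permutation of the $P_i$.*

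*Proof.* By linear independence, there are bounded functions $\varphi_i$ with $\int\varphi_i\,dP_l=\mathbb 1[i=l]$. Put
$$F_i(e)=\sum_a\exp((A'e+b')_a)\int\varphi_i\,dP'_a.$$
On the open subset of $\mathbb R^r$ where all $F_i>0$, define $h$ and $\Phi$ by (8) with $F$ in place of $\hat w$. If $q'_e=q_\gamma$, then $F(e)$ is a positive multiple of $w(\gamma)$, so $h(e)=\gamma$ and $\Phi(e)=0$.

Let $E$ be the set of such $e$. For some ball $O$ in the domain of $h$, the set $h(E\cap O)$ has positive measure. Since $h$ is smooth, so does $E\cap O$. By analyticity, $\Phi=0$ on $O$. Lemma 1 shows that $h$ agrees on $O$ with an affine map $T$, which is invertible because its image has positive measure. The identity $q'_e=q_{Te}$ holds on $E\cap O$, and it extends to all $e$ by analyticity.

Reparametrize so that $T$ is the identity. Then, for a positive function $f$,
$$\sum_a\exp((A'e+b')_a)P'_a=f(e)\sum_i\exp((Ae+b)_i)P_i.\tag{21}$$
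Thus $F_i=f\exp((Ae+b)_i)$. So $f$ is an exponential sum with some nonempty frequency set $W$, and every vector in $W+\{\text{rows of }A\}$ is a row of $A'$.

If the rows of $A$ are distinct, this sumset has at least $|W|+k-1$ elements. Hence $k'\le k$ forces $|W|=1$ and $k'=k$. Comparing coefficients in (21) shows that the $P'_a$ are, in some order, positive multiples of the $P_i$. They are probability measures, so the multiples equal one. ∎

## 5 Conclusion

For log-linear mixtures and single-layer softmax conditioning of matching dimension, an arithmetic condition on the logit space decides whether fitting the training clients guarantees transfer. When it holds, polylogarithmically many well-spread clients suffice, the embeddings become an affine image of the true parameters, and the error grows by only a subpolynomial factor. In this model, a small embedding is what forces the backbone to extrapolate.

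The results have three main limitations. They take the population pre-training error as given and do not analyze the optimizer. The thresholds $\varepsilon_0$ and $m_0$ come from compactness, and we do not control the dependence of the constants on $k$, $r$ or $R$. Finally, U-Nets that inject the embedding at several depths are outside the class (4). Remark 2 shows that deeper conditioning needs some further assumption.

## A Proofs of the auxiliary results

### A.1 Polynomial inequalities

We use three published facts about a real polynomial $g$ of degree at most $N$.

- **Wongkew [18].** If $g\not\equiv0$ and $N\delta\le1$, the points of $Q_2$ within distance $\delta$ of the real zero set of $g$ have volume at most $C_rN\delta$.
- **Brudnyi–Ganzburg [3].** If $S\subseteq Q_2$ has positive volume, then $\sup_{Q_2}|g|\le(4r\operatorname{vol}(Q_2)/\operatorname{vol}(S))^N\sup_S|g|$.
- **Bernstein.** In one variable, $|g(z)|\le(2|z|+1)^N\sup_{[-1,1]}|g|$ for all $z\in\mathbb C$.

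### A.2 Remaining proofs for Section 4

*Proof of Lemma 2.* Draw the probes independently from the law defining $\mathbb E_\omega$. The objective in (3) is a polynomial in $(w,y)$ with $k^4$ terms. Each coefficient is the expectation of a variable bounded by $4$. By Hoeffding's inequality, for some $J\le C$ its empirical minimum is at least $\sigma/2$ with probability greater than $1/2$. By Markov's inequality, (i) holds with probability at least $1/2$. Fix probes satisfying both.

Let $w$ be a probability vector. Since $\sum_iw_i\pi_i(s_i-s_w^\star)=0$, we have $\Gamma[s_w^\star]w=\mathbf 1$. Write any $y\in\mathbb R^k$ as $y'+(\mathbf 1^\top y)w$, where $y'\perp\mathbf 1$. Using $w\cdot\pi\le1$,
$$y^\top\Gamma[s_w^\star]y=(\mathbf 1^\top y)^2+\Big\|\sum_iy_i'\pi_i(s_i-s_w^\star)\Big\|_J^2\ge(\mathbf 1^\top y)^2+\frac\sigma2\|y'\|^2\ge c\|y\|^2.$$

Now take $w=w(\gamma)$, whose entries are at least $c$. By (6), each $s(\omega,\cdot)$ is holomorphic and bounded by $C$ on $\mathbb D(e,1/B)$. It is therefore $C$-Lipschitz on $\mathbb D(e,1/(2B))$, where
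$$\|\Gamma(z)-\Gamma[s_w^\star]\|\le C(\eta+|z-e|).$$
For small $c_1$ and $\rho_0$, it follows that on $\mathbb D(e,2\rho_0)$,
$$\|\Gamma^{-1}\|\le C,\qquad\|\hat w(z)-w\|\le C(\eta+|z-e|),\qquad\operatorname{Re}\hat w_i\ge c.$$
The claims about $h$ and $\Phi$ follow from (8), since substituting $w(\gamma)$ for $\hat w$ there gives $h=\gamma$ and $\Phi=0$. The bound on $1/|F_i|$ follows from $F=D^{2k-2}\det(\Gamma)\hat w$ and (6). At real points of the polydisc, $\Gamma$ is real and positive definite and $D>0$. So $h$ and $\Phi$ are real there, and $F_i>0$. ∎

*Proof of Lemma 3.* For (10), it suffices to treat a real scalar polynomial. The general case follows by summing squares over the real and imaginary parts of the coordinates, with no dependence on their number.

Take any $y>(2/\kappa)^{1/2}\|g\|_{L^2(\nu)}$, and let $S=\{e\in Q_2:|g(e)|\le y\}$. By Markov's inequality, $\nu(S)\ge\kappa/2$. Let $S'=(S\cap Q_1)+Q_\delta\subseteq Q_2$. By Fubini's theorem,
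$$(2\delta)^r\nu(S)=\int_{S'}\nu\big(S\cap(e+Q_\delta)\big)\,de\le\operatorname{vol}(S')\,\delta^r/\kappa,$$
so $\operatorname{vol}(S')\ge\kappa^2$.

Every point of $S'\setminus S$ is within $\delta$ of a zero of $g^2-y^2$. This polynomial is nonzero by the choice of $y$. For small $c_0$, Wongkew's bound gives $\operatorname{vol}(S'\setminus S)\le\kappa^2/2$. Thus $\operatorname{vol}(S)\ge\kappa^2/2$, and the Brudnyi–Ganzburg inequality gives $\sup_{Q_2}|g|\le C^Ny$. Applying Bernstein's inequality in each variable and letting $y$ decrease proves (10).

For (11) and (12), use (9) with outer radius $N+C$. It shows that a tame function differs from its degree-$N$ Taylor polynomial by at most $(C/N)^N$ on any fixed polydisc. By the maximum principle on lines through the center, dilating a polydisc by a factor $a\ge1$ increases the supremum of a degree-$N$ polynomial by at most a factor $a^N$. These two facts give (11), and together with (10) they give (12). ∎

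*Proof of Corollary 1.* We return to unnormalized fields, with constant $V=\max_i\|\mu_i\|$. Let $q_t$ be the client's noised density, and put $\xi=\nabla\log q_t(X_t)+Z/\beta_t$. Completing the square and using $\nabla^2\log q_t\preceq V^2I$, we find
$$\mathbb E\big[\exp\langle y,\xi\rangle\mid X_t=x,t\big]=\frac{q_t(x-y)}{q_t(x)}\exp\Big(\langle y,\nabla\log q_t(x)\rangle+\frac{\|y\|^2}{2\beta_t^2}\Big)\le\exp\Big(\frac{(V^2+\beta_\tau^{-2})\|y\|^2}2\Big).$$

Put $f_e=s(\cdot,e)-s^\star_{w(\gamma)}$ and $\mathcal L_e=\mathbb E\|f_e\|^2$. Note that $\|f_e\|\le(B+1)V$. Up to a term independent of $e$, the loss of one sample is $W_e=\|f_e\|^2+2\langle f_e,\xi\rangle$. For a small constant $\kappa>0$, conditioning on $(X_t,t)$ gives
$$\mathbb E\exp(-\kappa W_e)\le\mathbb E\exp(-\kappa\|f_e\|^2/2)\le\exp(-\kappa\mathcal L_e/4),$$
$$\mathbb E\exp(\kappa W_e)\le\mathbb E\exp(3\kappa\|f_e\|^2/2)\le\exp(3\kappa\mathcal L_e).$$

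The grid has at most $(Cn)^r$ points. By Markov's inequality and a union bound, with probability at least $1-\zeta$ all sample means satisfy
$$\mathcal L_e/4-u\le\bar W_e\le3\mathcal L_e+u,\qquad u=C\log(n/\zeta)/n.$$
Hence $\mathcal L_{\hat e}\le12\min_e\mathcal L_e+8u$, where the minimum is over the grid. The network is $2B^2V$-Lipschitz in $e$, and $\bar V^2=kV^2$. So Theorem 1(a) and (b) bound this minimum by $C(\Delta^2+n^{-2})$. ∎
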